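Claude

*Autonomous unpublished manuscript*

Research Article

# A Predictor-Corrector Method with Doubly Logarithmic Worst-Case Cost on Polynomially Bounded Definable Families of Convex Problems

We construct a deterministic first-order method for nonsmooth convex minimization and bound its worst-case cost over whole families of problems. Suppose that a family is definable in a polynomially bounded o-minimal structure; globally subanalytic families are examples. Then every member with $|g|\le V$ is solved to accuracy $\varepsilon$ in $O(\log\log(V/\varepsilon))$ oracle calls. The constant depends only on the family, which fixes the dimension and is unknown to the method. No Lipschitz constant, growth modulus or other condition number enters, and the order is optimal. For equilibrium problems definable in such a structure, all proximal subproblems can therefore be solved at this cost. If the bifunction is also concave in its first variable, a $\Delta$-stationary point costs $O((\log\log(V/\Delta))^2)$ calls, again uniformly. Monotonicity cannot replace concavity: a semialgebraic family of monotone problems requires order $\log(1/\Delta)$ calls.

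## 1. Introduction

Equilibrium problems put minimization, games and variational inequalities in one form. Let $C\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Let $f:C\times C\to\mathbb R$ be continuous, with $f(x,x)=0$ and $f(x,\cdot)$ convex. The problem of Blum and Oettli [1] is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0,\quad \forall y\in C. \tag{EP}$$

Proximal methods [2–4] replace (EP) by a sequence of convex programs

$$\min_{y\in C}\{\alpha f(x,y)+H(x,y)\}, \tag{1}$$

where $H$ is a Bregman distance. Bao, Huang and Xia [4] use two such programs per iteration, a predictor and a corrector. They leave for further work a rapidly convergent version that obtains the proximal points by bundle techniques. One difficulty is that (1) changes with $x$ and can become arbitrarily ill conditioned. Fast asymptotic convergence on each separate program does not help. One needs a bound that holds for all of them at once.

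Cutting-plane methods give such a bound, namely $O(n\log(V/\varepsilon))$ oracle calls, and this is optimal over all convex functions [5]. The faster results known to us are local, and their constants depend on the individual problem. The $\mathcal{VU}$-algorithm [6] is superlinear in its serious steps under regularity assumptions. Charisopoulos and Davis [7] use $O(\log\log(1/\varepsilon))$ subgradients near a sharp minimum of a suitably semismooth function whose optimal value is known. Gebken and Ulbrich [8] obtain local superlinear convergence from higher-order cutting-plane models, given an order of growth. Karapetyants, Kolmogorov and Zapata [9] do so for singular polynomial systems of corank one. Worst-case doubly logarithmic bounds are known for semialgebraic problems whose coefficients are given [10], and for a class of equations in one variable [11].

In this paper we prove a worst-case doubly logarithmic bound in the black-box model, in every fixed dimension. It holds for every family definable in a polynomially bounded o-minimal structure (Theorem 13), and its order is optimal (Proposition 14). It applies to all programs (1) generated by a definable bifunction (Corollary 15). It also gives a uniform bound for concave-convex equilibrium problems in definable families (Theorem 16). Uniformity is a much stronger property than fast convergence on each instance, and it fails for monotone problems (Proposition 17). We count only oracle calls. We do not estimate the constant, and the samples that we use have size exponential in $n$.

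The method rests on the following fact. Outside a bounded number of scales, the part of the epigraph near its lowest point is almost exactly carried into itself by an affine flow. The predictor finds this flow by linear programming and follows it across many scales. The corrector certifies the result. Three earlier ideas are behind this. Jacobson and Oksman [12] fitted Euler's relation for homogeneous functions in order to predict a minimizer. Vavasis and Ye [13] crossed the long straight parts of a central path in single steps. Kurdyka [14] derived length bounds from o-minimality.

We now fix the terminology. We write $B$ for the closed Euclidean unit ball. An *oracle* for a convex function $g$ on $C$ receives $x\in\operatorname{int}C$ and a tolerance $\eta>0$. It returns an affine function $a$ with

$$a\le g \text{ on } C,\qquad a(x)\ge g(x)-\eta. \tag{2}$$

An exact value and subgradient provide such an answer.

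A family $\{(C_\theta,g_\theta)\}$ is *tame* if the set $\{(\theta,x,g_\theta(x)):x\in C_\theta\}$ is definable in a polynomially bounded o-minimal expansion of the real field. Families of bifunctions are treated in the same way. The globally subanalytic sets, together with the real power functions, generate such a structure [15]. For example, the functions

$$\lambda_{\max}\Big(A_0+\sum_i x_iA_i\Big)+\|Ex-e\|_p,$$

on polytopes with a given number of facets, form one tame family when the matrix sizes and $p\ge1$ are fixed and all entries vary freely. Finitely many fixed analytic functions on compact boxes may also enter the formulas. The exponential function on the whole line may not.

**Proposition 1** (see [15]). *A polynomially bounded o-minimal structure has the following properties.*

(i) *Sets described by first-order formulas from definable sets are definable. Definable families of nonempty sets have definable selections.*

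(ii) *The members of a definable family of subsets of $\mathbb R$ have a bounded number of components. The members of a definable family of functions of one variable are $C^1$ and monotone between a bounded number of definably chosen points.*

(iii) *A definable function on $(1,\infty)$ is $O(s^N)$ as $s\to\infty$, for some $N$. If it tends to zero, it is $O(s^{-\beta})$ for some $\beta>0$.*

The remaining sections are arranged as follows. Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats equilibrium problems, and Section 5 concludes.

## 2. Main Algorithm

Put $d=n+1$, $\rho=4d^2$ and $R=4\rho(d+2)$. We work with the problem

$$m=\min\{x_1:x\in K\},\qquad K=\{x\in\mathbb R^d:\Phi(x)\le0\}, \tag{P}$$

where $\Phi$ is convex on $\mathbb R^d$, $\Phi(0)\le-1$ and $2\rho B\subset K\subset RB$. An oracle for $\Phi$ returns minorants as in (2), valid on all of $\mathbb R^d$.

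**Lemma 2.** *Let $g:C\to[-V,V]$ be convex, let $0<\varepsilon\le V$, and put $\Lambda=\log(5V/\varepsilon)$. There is a problem (P) with the following properties.*

(a) *A call for $\Phi$ with tolerance $\eta\le1$ needs at most one call for $g$, with tolerance $V\eta$.*

(b) *Each $x\in K$ with $x_1\le m+2\rho e^{-\Lambda}$ yields a point of $\operatorname{int}C$ at which $g\le\inf g+\varepsilon$.*

(c) *If $(C,g)$ ranges over a tame family, and $V,\varepsilon$ over all admissible values, then the functions $\Phi$ lie in one tame family.*

*Proof.* Divide $g$ by $V$. By John's theorem [16], we may change coordinates so that $B\subset C\subset nB$. Let $j$ be the gauge of $C$, let $\xi=e^{-\Lambda}\le1/5$, and set

$$\pi(w)=\frac{3n}{\xi}\,\big(j(w)-1+2\xi\big)-1 .$$

Define $\hat g=\max\{g,\pi\}$ on $(1-\xi)C$ and $\hat g=\pi$ elsewhere.

An answer $a$ at a point of $(1-\xi)C$, with tolerance at most $1$, has slope at most $3/\xi$. Hence, when $j(w)\ge1-\xi$,

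$$a(w)\le1+\frac{3n}{\xi}\big(j(w)-1+\xi\big)\le\pi(w).$$

So $a\le\hat g$ everywhere. Moreover, $\hat g$ is the supremum of $\pi$ and the exact answers at points of $(1-\xi)C$, so it is convex.

We have $\hat g\ge-1$ everywhere, $\hat g\ge g$ on $C$, and $\hat g=g$ on $(1-2\xi)C$. By convexity, $\inf\hat g\le\inf g+4\xi$. Also, $\hat g(w)\le3$ implies $w\in\operatorname{int}C$.

The function $\max\{\hat g(w)-y,\ y-3\}$ of $(y,w)$ is at most $-1$ at $(2,0)$. Its zero sublevel set lies between the balls of radii $1/2$ and $n+3$ about that point. Move this point to the origin and dilate by $4\rho$ to obtain $\Phi$. Then (a) is clear. In (b) the error in $g/V$ is at most $4\xi+\xi/2\le\varepsilon/V$. For (c), take $V$, $\xi$ and the change of coordinates as further parameters. □

**Definition 3.** A *frame* is an affine map $Sz=c+Az$, where $A$ is lower triangular with positive diagonal. Its *depth* is $-\log A_{11}$. A *field* is an affine map $X(z)=b+Gz$ with $G$ lower triangular. Its *rate* is $G_{11}$. We identify these objects with the matrices

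$$\begin{pmatrix}1&0\\c&A\end{pmatrix},\qquad\begin{pmatrix}0&0\\b&G\end{pmatrix},$$

and use the operator norm. Frames $S,T$ are *$M$-close* if $\|S^{-1}T\|\le M$ and $\|T^{-1}S\|\le M$. A frame $S$ of nonnegative depth is *round* if, for some $y$,

$$S(B)\subset K\cap\{x_1\le y\}\subset S(\rho B). \tag{3}$$

Frames form a group. Conjugation by a frame maps fields to fields of the same rate. If $X$ has rate one, then $\exp(-\ell X)$ is a frame of depth $\ell$.

Write $K(v)=K\cap\{x_1\le m+v\}$. For $t\ge0$, let $c+AB$ be the ellipsoid of maximal volume in $K(4de^{-t})$, with $A$ lower triangular with positive diagonal. Define the *reference frame*

$$T_tz=c+\frac{e^{-t}}{A_{11}}Az,$$

which has depth $t$. It is used only in the analysis.

**Lemma 4.** *The following statements hold.*

(a) *$2B\subset T_t^{-1}K(4de^{-t})\subset(\rho/2)B$. In particular, $T_t$ is round.*

(b) *There is an integer $M=M(d)$ such that the identity is $M$-close to $T_0$, and every round frame of depth $t$ is $M$-close to $T_{t'}$ whenever $|t-t'|\le1$.*

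(c) *The center $\bar x=S0$ of a round frame of depth $t$ satisfies $\bar x_1\le m+2\rho e^{-t}$ and $\Phi(\bar x)\le-e^{-t}/R^2$.*

*Proof.* By John's theorem, $K(4de^{-t})\subset c+dAB$. Comparing extents in the direction $x_1$ gives $2e^{-t}\le A_{11}\le2de^{-t}$, and (a) follows.

Let $x^*$ solve (P). By convexity,

$$K(v)\subset K(v')\subset x^*+\frac{v'}{v}\big(K(v)-x^*\big),\qquad 0<v\le v'. \tag{4}$$

The extent of $K$ in the direction $x_1$ is at least $4\rho$. Thus (3) forces $2e^{-t}\le y-m\le2\rho e^{-t}$. Now (b) follows from (4) and $K=K(2R)$.

By (4), $K(2e^{-t})$ contains a ball of radius $2\rho e^{-t}/R$. Hence the ellipsoid $S(B)\subset K$ contains the ball of radius $2e^{-t}/R$ about $\bar x$. So $(1+s)\bar x\in K$ for $s=2e^{-t}/R^2$. Convexity gives $\Phi(\bar x)\le s\Phi(0)/(1+s)\le-s/2$. □

Let $Z_q=q^{-1}\mathbb Z^d\cap qB$ and $q_1=4M\rho$. The method has two components.

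*The corrector* receives a frame $T$ and a depth $\tau$. It queries the points of $T(Z_{q_1})$ with tolerance $\eta$. Let $P^-$ be the convex hull of those query points $x$ whose answers satisfy $a(x)+\eta\le0$. Let $P^+$ be the set on which all the answers are nonpositive. Then $P^-\subset K\subset P^+$. Without further calls, the corrector looks for a frame $S$ of depth $\tau$ and a number $y$ such that

$$S(B)\subset P^-\cap\{x_1\le y\},\qquad P^+\cap\{x_1\le y\}\subset S(\rho B). \tag{5}$$

It returns such a frame if there is one, and otherwise it fails. A returned frame is always round.

*The predictor sample* is taken in a round frame $S$. Put $\varphi=\Phi\circ S$. At each $z\in Z_q\cap2\rho B$, obtain an answer $a_z\le\varphi$, with gradient $p_z$. Call $z$ *usable* if $a_z(z)>0$ and $\|p_z\|\le q\,a_z(z)$. Two usable points $z,z'$ form a *pair* if $1/q\le a_z(z)/a_{z'}(z')\le q$. For a field $X$, put

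$$k_z(X)=\frac{\langle p_z,X(z)\rangle}{a_z(z)},\qquad |X|_*=\max_{\text{pairs }z,z'}|k_z(X)-k_{z'}(X)|, \tag{6}$$

with $|X|_*=0$ if there is no pair. This is a polyhedral seminorm.

**Algorithm 5.** The input is $\Lambda\ge1$. Every call uses the tolerance $\eta=e^{-2\Lambda}/(qR^2)$, with the current value of $q$.

*Step 1.* Set $q=q_1$, $t=0$ and $\ell=1$. Obtain $S$ by applying the corrector to the identity with depth $0$.

*Step 2 (prediction).* If $\ell=1$, set $T=S$ and go to Step 3. Otherwise take the predictor sample and test whether

$$|Y|_*\ge\|Y\|\quad\text{for all fields } Y \text{ of rate zero}. \tag{7}$$

If (7) fails, increase $q$ by one and repeat Step 2. If it holds, let $\hat X$ minimize $|X|_*$ over the fields of rate one, and set $T=S\exp(-\ell\hat X)$.

*Step 3 (correction).* Apply the corrector to $T$ with depth $t+\ell$. On success, replace $S$ by the returned frame, then $t$ by $t+\ell$, and then $\ell$ by $2\ell$. On failure, replace $\ell$ by $\ell/2$.

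*Step 4.* If $t\ge\Lambda$, return $S0$. Otherwise go to Step 2.

**Remark 6.** The number $k_z(X)$ is the logarithmic rate of change of $\varphi$ along $X$. Euler's relation would require this rate to be the same everywhere. That is too much to ask, because $\Phi$ may be far steeper on one side of $K$ than on another, and the two sides may scale differently. For this reason (6) compares only points with comparable values.

## 3. Convergence Analysis

We begin with the corrector, whose analysis does not use tameness.

**Lemma 7.** *If $T$ is $2M$-close to $T_\tau$ and $\tau\le2\Lambda$, then the corrector succeeds.*

*Proof.* Use the coordinates of $T_\tau$, and put $\varphi=\Phi\circ T_\tau$. Let $y>0$ be the level that defines $K(4de^{-\tau})$ in these coordinates. We verify (5) for $S=T_\tau$. By the choice of $q_1$, each point of $\rho B$ is within $1/4$ of a query point. By Lemma 4(c), $\eta\le|\varphi(0)|/4$.

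Since $\varphi\le0$ on $2B$, we have $\varphi\le\varphi(0)/4\le-\eta$ on $\frac32B$. For each unit vector $e$, a query point $z$ within $1/4$ of $\frac54e$ therefore lies in $P^-$, and $\langle e,z\rangle\ge1$. Hence $B\subset P^-$.

Suppose that the second inclusion in (5) fails. By convexity there is $z\in P^+$ with $z_1\le y$ and $\|z\|=\rho$. Some query point has the form $z'=\frac34z+\frac14b$ with $b\in B$. It lies in $P^+$, so $\varphi(z')\le\eta$. Then

$$\varphi\big(\tfrac45z'\big)\le\tfrac45\eta+\tfrac15\varphi(0)\le0.$$

The point $\frac45z'$ has first coordinate at most $y$ and norm greater than $\rho/2$. This contradicts Lemma 4(a). □

By Lemmas 4(b) and 7, Step 1 succeeds, and so does Step 3 whenever $\ell=1$. Thus $\ell\ge1$ throughout.

From now on, $\Phi$ belongs to a fixed tame family. All constants, including those in $O(\cdot)$, depend only on this family. We call a function of the depth $t\ge0$ definable if it is a definable function of $v=e^{-t}$. Dots denote derivatives in $t$, and these preserve definability. The frames $T_t$ form a definable family. For a finite set $\Sigma$ of depths containing $0$, put

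$$D(t)=\operatorname{dist}(t,\Sigma).$$

**Lemma 8.** *Let $u_\theta(t)$ be a uniformly bounded definable family of vector functions. There are $J$ and $\beta>0$ such that each $\theta$ has a set $\Sigma$ of at most $J$ depths for which*

$$\|\dot u_\theta(t)\|\le e^{-\beta D(t)}\quad\text{whenever } D(t)\ge1/\beta.$$

*Proof.* The conclusion survives enlarging $\Sigma$ and decreasing $\beta$, so we may assume that $u_\theta$ is scalar. Choose $\Sigma$ definably so that, between its points, $u_\theta$ is $C^1$ and $\dot u_\theta$ is monotone and of constant sign.

On one of the two intervals of length $D(t)$ adjacent to $t$, we have $|\dot u_\theta|\ge|\dot u_\theta(t)|$. Hence $|\dot u_\theta(t)|D(t)\le2\sup|u|$. It follows that

$$E(s)=\sup\{|\dot u_\theta(t)|:\ \theta,t\text{ with } D(t)\ge\log s\}$$

tends to zero. The condition $D(t)\ge\log s$ compares ratios of values of $v$ with $s$, so $E$ is a definable function of $s$. Apply Proposition 1(iii). □

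The next result says that foresight is nearly perfect away from boundedly many depths.

**Proposition 9.** *Fix $Q\ge1$. There are $J$ and $\beta\in(0,1]$ such that each member of the family has a set $\Sigma$ of at most $J$ depths with the following properties whenever $D(t)\ge1/\beta$.*

(i) *The field $X_t=-T_t^{-1}\dot T_t$ exists and has rate one. Moreover, $\|X_t\|\le1/\beta$ and $\|\dot X_t\|\le e^{-\beta D(t)}$.*

(ii) *Put $\varphi_t=\Phi\circ T_t$. Let $z,z'\in QB$ be points where $\varphi_t>0$, and let $p\in\partial\varphi_t(z)$ and $p'\in\partial\varphi_t(z')$. Suppose that*

$$\|p\|\le Q\varphi_t(z),\qquad\|p'\|\le Q\varphi_t(z'),\qquad\frac1Q\le\frac{\varphi_t(z)}{\varphi_t(z')}\le Q .$$

*Then*

$$\left|\frac{\langle p,X_t(z)\rangle}{\varphi_t(z)}-\frac{\langle p',X_t(z')\rangle}{\varphi_t(z')}\right|\le e^{-\beta D(t)}. \tag{8}$$

*Proof.* (i) The rate is one because $T_t$ has depth $t$. By Lemma 4(b), the matrices $T_t^{-1}T_{t+s}$, $0\le s\le1$, and their inverses have norm at most $M$. Their entries have boundedly many intervals of monotonicity in $s$. These curves therefore have length $O(1)$, which gives

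$$\int_t^{t+1}\|X_s\|\,ds=O(1).$$

Choose $\Sigma$ so that $T_t$ is $C^1$ and $\|X_t\|$ is monotone between its points. Then $\|X_t\|\le c_0$ when $D(t)>1$, for some constant $c_0$. Apply Lemma 8 to the function that equals $X_t$ where this exists and has norm at most $c_0$, and equals zero elsewhere.

(ii) Let $\delta(t)$ be the supremum of the left side of (8) over all admissible data. It is finite wherever $X_t$ exists. Where $\delta(t)>0$, select definably admissible data $z(t),z'(t),p(t),p'(t)$ that give at least $\delta(t)/2$. Put

$$w(t)=\varphi_t(z(t))/\varphi_t(z'(t)).$$

The functions $z,z',w$ are uniformly bounded. Extend them by zero and apply Lemma 8. Add to $\Sigma$ the boundary points of their original domain, and the points where $\varphi_t(z(t))$ or $\varphi_t(z'(t))$ is not differentiable.

Suppose that a curve $x(t)$ and the function $\Phi(x(t))$ are differentiable at $t_0$. For every $P\in\partial\Phi(x(t_0))$, the function $\Phi(x(t))-\langle P,x(t)\rangle$ has a minimum at $t_0$. So the chain rule holds with every subgradient. Applied to $x(t)=T_tz(t)$, it gives

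$$\frac{d}{dt}\varphi_t(z(t))=\langle p,\dot z-X_t(z)\rangle ,$$

and likewise for $z'$. Therefore

$$\frac{\dot w}{w}=\frac{\langle p,\dot z-X_t(z)\rangle}{\varphi_t(z)}-\frac{\langle p',\dot z'-X_t(z')\rangle}{\varphi_t(z')}.$$

Consequently $\delta(t)/2\le Q(|\dot w|+\|\dot z\|+\|\dot z'\|)\le3Qe^{-\beta D(t)}$. Decreasing $\beta$ absorbs the constants. □

Thus the true field almost annihilates the seminorm (6). To show that the sample determines this field, we need to limit how fast $\Phi$ can grow outside $K$.

**Lemma 10.** *There are $\lambda$ and $J'$ with the following property. Let $\psi(r)=\Phi(x+re)$ be positive for $r>0$, where $\Phi$ belongs to the family and $x,e\in\mathbb R^d$. Outside at most $J'$ intervals of the form $[a,2a]$, the function $\psi$ is $C^1$ and $r\psi'(r)\le\lambda\psi(r)$.*

*Proof.* For a given $\lambda$, consider all such $\psi$ and all $r>0$ for which $\psi$ is $C^1$ and $s\psi'(s)\ge\lambda\psi(s)$ on $[r,2r]$. Suppose that these data exist for every $\lambda$. Then the infimum of $\psi(2r)/\psi(r)$ over them is a finite definable function of $\lambda$ that is at least $2^\lambda$. This contradicts Proposition 1(iii).

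Fix $\lambda$ for which there are no such data. By Proposition 1(ii), the exceptional set consists of boundedly many points and boundedly many intervals on which $\psi$ is $C^1$ with $s\psi'>\lambda\psi$. None of these intervals contains an interval $[r,2r]$. □

**Proposition 11.** *There is $q_0\ge q_1$ such that the test (7) is passed whenever $q\ge q_0$.*

*Proof.* Suppose otherwise. Then there are samples with $q\to\infty$, taken from members of the family in round frames, and fields $Y_q$ of rate zero with $\|Y_q\|=1$ and $|Y_q|_*<1$. Write $\varphi_q$ for the sampled function. By Lemma 4(c), the tolerance is at most $|\varphi_q(0)|/q$.

In the coordinates of the frame, (3) reads

$$B\subset\Omega_q:=\{\varphi_q\le0\}\cap\{z_1\le y_q\}\subset\rho B,\qquad1\le y_q\le\rho.$$

Along a subsequence, $\Omega_q\to\Omega$ in the Hausdorff metric, $y_q\to y$ and $Y_q\to Y$. We first prove the following assertion:

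$$\text{each } z\in\partial\Omega \text{ with } z_1<y \text{ has a unit outer normal } \nu \text{ with } \langle\nu,Y(z)\rangle=0. \tag{9}$$

The ray from $0$ through $z$ leaves $\Omega_q$ at a point $b_q$, and $b_q\to z$. For large $q$ we have $\varphi_q(b_q)=0$. Put $\psi(r)=\varphi_q((1+r)b_q)$. By convexity, $\psi$ is increasing and $\psi(r)\ge r|\varphi_q(0)|$ for $r\ge0$.

Let $0<r\le1/2$ and $\|w-(1+r)b_q\|\le r/4$. Then $w$ is a convex combination of $(1+2r)b_q$ and a point of $B$. Also, $(1+r/2)b_q$ is a convex combination of $w$ and a point of $B$. Since $\varphi_q\le0$ on $B$,

$$\psi(r/2)\le\varphi_q(w)\le\psi(2r). \tag{10}$$

If $r$ stays bounded below and $q$ is large, there is a sample point $w$ within $r/8$ of $(1+r)b_q$, and the tolerance is at most $\psi(r/2)/2$. Put $\sigma_w=a_w(w)/\|p_w\|$. Use (10) on the ball of radius $r/8$ about $w$, together with $a_w(b_q)\le0$. This gives

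$$\tfrac12\psi(r/2)\le a_w(w)\le\psi(2r),\qquad\frac{r\,\psi(r/2)}{16\,\psi(2r)}\le\sigma_w\le2\rho r. \tag{11}$$

Fix $N\ge8$. Consider the intervals $[r/(2N),2r]$ with $r=N^{-3i}$, $1\le i\le J'+1$. An interval $[a,2a]$ meets at most one of them. So one of them avoids the exceptional set of Lemma 10, and on it $\psi(s)/\psi(s')\le(s/s')^\lambda$ for $s\ge s'$.

Take sample points $w$ and $w'$ as above for the values $r$ and $r/N$. By (11),

$$\sigma_w\ge\frac{r}{16\cdot4^\lambda},\qquad\frac{r}{16\cdot4^\lambda N}\le\sigma_{w'}\le\frac{2\rho r}{N},\qquad\frac12\le\frac{a_w(w)}{a_{w'}(w')}\le2(4N)^\lambda .$$

For large $q$, the points $w,w'$ are therefore usable and form a pair. With $\nu'=p_{w'}/\|p_{w'}\|$, the inequality $|Y_q|_*<1$ gives

$$|\langle\nu',Y_q(w')\rangle|=\sigma_{w'}|k_{w'}(Y_q)|\le\sigma_{w'}\Big(1+\frac{\|Y_q(w)\|}{\sigma_w}\Big)=O(1/N).$$

Furthermore, $\|w'-b_q\|=O(1/N)$, and $\langle\nu',x-w'\rangle<0$ for all $x\in\Omega_q$. Letting $q\to\infty$ and then $N\to\infty$, along subsequences, proves (9).

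Write $Y(z)=b+Gz$. Since $Y$ has rate zero, its first component is the constant $b_1$. The outer normal of $\Omega$ is unique almost everywhere on $\partial\Omega$. By (9) and the divergence theorem applied to $(y-z_1)^iY$,

$$i\,b_1\int_\Omega(y-z_1)^{i-1}\,dz=\operatorname{tr}G\int_\Omega(y-z_1)^i\,dz,\qquad i=1,2,\dots$$

Thus $|b_1|\le2\rho|\operatorname{tr}G|/i$ for all $i$, so $b_1=0$. Hence $Y$ is also tangent to the face $z_1=y$, and

$$\int_\Omega\operatorname{div}(\chi Y)\,dz=0\quad\text{for every polynomial }\chi.$$

Constant $\chi$ gives $\operatorname{tr}G=0$. Linear $\chi$ shows that $Y$ vanishes at the centroid of $\Omega$. Quadratic $\chi$ gives $GLL^{\mathsf T}+LL^{\mathsf T}G^{\mathsf T}=0$, where $LL^{\mathsf T}$ is the Cholesky factorization of the covariance matrix of $\Omega$. So $L^{-1}GL$ is both skew-symmetric and lower triangular, and must be zero. Thus $Y=0$, contrary to $\|Y\|=1$. □

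In particular, $q\le q_0$ throughout the algorithm. Apply Proposition 9 with $Q=4\rho Mq_0$, and keep the resulting $J$, $\beta$ and $\Sigma$.

**Proposition 12.** *There is $c\in(0,1]$ such that Step 3 succeeds whenever $\ell\le cD(t)$.*

*Proof.* We may assume $\ell\ge2$. Then $D=D(t)\ge2/c$, so a small $c$ makes $D$ as large as we need. We also require $c\le\beta^2/12$. Note that $D\le t<\Lambda$ and $t+\ell\le2\Lambda$.

Put $U=T_t^{-1}S$ and $X=U^{-1}X_tU$. Both $U$ and $U^{-1}$ have norm at most $M$. Thus $X$ is a field of rate one and norm $O(1)$.

We first bound $|X|_*$. Put $\omega=e^{-\Lambda/2}\le e^{-D/2}$. By Lemma 4(c), $\eta\le\omega^2|\varphi(0)|$. Let $z$ be usable. Since $a_z(0)\le\varphi(0)<0<a_z(z)$,

$$|\varphi(0)|\le2\rho\|p_z\|\le2\rho q\,a_z(z).$$

The vector $p_z$ is an $\eta$-subgradient of $\varphi$ at $z$. The Brøndsted–Rockafellar theorem [17] gives $\tilde z$ and $\tilde p\in\partial\varphi(\tilde z)$ with

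$$\|\tilde z-z\|\le\omega,\qquad\|\tilde p-p_z\|\le\eta/\omega=O(\omega)\,a_z(z).$$

The subgradient inequalities also give

$$|\varphi(\tilde z)-a_z(z)|\le\eta+\omega\max\{\|p_z\|,\|\tilde p\|\}=O(\omega)\,a_z(z).$$

Replacing the answer at $z$ by the exact data at $\tilde z$ therefore changes $k_z(X)$ by $O(\omega)$. For large $D$, the exact data of a pair, written in the coordinates of $T_t$, satisfy the hypotheses of Proposition 9(ii). The quotients in (8) are unchanged by this change of coordinates. Hence $|X|_*=O(e^{-\beta D}+\omega)$.

By (7) and the choice of $\hat X$,

$$\|\hat X-X\|\le|\hat X-X|_*\le2|X|_*=O(e^{-\beta D/2}).$$

Put $\tilde X=U\hat XU^{-1}$. On $[t,t+\ell]$ the distance to $\Sigma$ is at least $D/2$. Proposition 9(i) then gives

$$\zeta:=\max_{0\le s\le\ell}\|X_{t+s}-\tilde X\|=O(De^{-\beta D/2}).$$

The matrix $W(s)=T_{t+s}^{-1}T_t\exp(-s\tilde X)$ satisfies $W(0)=I$ and

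$$\dot W=X_{t+s}(W-I)-(W-I)\tilde X+(X_{t+s}-\tilde X).$$

For large $D$ we have $\zeta\le1$, and Gronwall's inequality yields

$$\|W(\ell)-I\|\le\zeta\ell e^{3\ell/\beta}=O(D^2e^{-\beta D/4})\le\tfrac12 .$$

Since $T=S\exp(-\ell\hat X)=T_{t+\ell}W(\ell)U$, the frame $T$ is $2M$-close to $T_{t+\ell}$. Lemma 7 applies. □

**Theorem 13.** *Apply Algorithm 5 through the reduction of Lemma 2. Its inputs are only $C$, $V$, $\varepsilon$ and an oracle (2). For every tame family $\mathcal F$ of convex functions on convex bodies in $\mathbb R^n$, there is a constant $N_{\mathcal F}$ with the following property. For all $(C,g)\in\mathcal F$, all $V\ge\sup_C|g|$ and all $0<\varepsilon\le V$, the method returns $x\in\operatorname{int}C$ with $g(x)\le\inf_Cg+\varepsilon$ after at most*

$$N_{\mathcal F}\,\log\log(5V/\varepsilon)$$

*oracle calls. Every tolerance that it requests is at least $\varepsilon^2/(N_{\mathcal F}V)$.*

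*Proof.* The inequality $\ell\ge cD(t)/2$ holds throughout the run. It holds initially because $D(0)=0$. A failure of Step 3 requires $\ell>cD(t)$, so halving preserves it. After a success,

$$cD(t+\ell)/2\le cD(t)/2+\ell/2\le2\ell,$$

so doubling preserves it as well.

Since also $\ell\ge1$, we have $\ell\ge c(1+D(t))/4$. Each successful step therefore satisfies

$$\int_t^{t+\ell}\frac{ds}{1+D(s)}\ge\frac{\ell}{1+D(t)+\ell}\ge\frac c5 .$$

On the other hand, wherever the points of $\Sigma$ lie,

$$\int_0^\Lambda\frac{ds}{1+D(s)}\le2J\log(1+\Lambda).$$

So there are at most $1+10c^{-1}J\log(1+\Lambda)$ successes. There are no more failures than successes, because $\ell$ starts at $1$ and never falls below $1$.

The test (7) fails at most $q_0$ times. Each sample has $O(1)$ points, because $q\le q_0$. This proves the bound on the number of calls. The bound on the tolerances follows from $q\le q_0$ and Lemma 2(a). The accuracy follows from Lemmas 4(c) and 2(b). □

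The order cannot be lowered, even for a family with one member. The argument is of the classical type used by Brent, Winograd and Wolfe [18].

**Proposition 14.** *For every deterministic method using exact values and derivatives, there are a convex analytic function $g:[-1,1]\to[-2,2]$ and a sequence $\varepsilon_i\to0$ such that the method does not reach accuracy $\varepsilon_i$ within $N_i=\lfloor\frac12\log\log(1/\varepsilon_i)\rfloor$ calls.*

*Proof.* Run the method for $\varepsilon_1,\varepsilon_2,\dots$ in turn. Stop run $i$ after $N_i$ calls, and count its output, if there is one, as a further query. Let $\varepsilon_i$ decrease so fast that at most $\frac32N_i$ queries have been made by the end of run $i$. Call the queries $x_1,x_2,\dots$, and set

$$g(x)=x^2+\sum_{k\ge1}s_k100^{-k}(x-x_k)\prod_{j<k}(x-x_j)^2,\qquad s_k\in\{0,1\}.$$

The series converges uniformly on the complex disc $|x|\le2$, where its modulus is below $0.04$. Cauchy's estimates give $1\le g''\le3$ on $[-1,1]$, and the minimizer is interior. Terms after the $k$th do not affect the answer at $x_k$. We may thus choose $s_k$ inductively so as to maximize $|g'(x_k)|$.

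Define $b_k=\frac12100^{-k}\prod_{j<k}(b_j/6)^2$. We claim that $|g'(x_k)|\ge b_k$. If $|x_k-x_j|\le b_j/6$ for some $j<k$, then induction gives $|g'(x_k)|\ge b_j/2\ge b_k$. Otherwise the two choices of $s_k$ give derivatives that differ by at least $2b_k$.

Since $\log(1/b_k)=O(3^k)$, we obtain

$$g(x_k)-\min g\ge b_k^2/18\ge\exp(-O(3^k)).$$

For $k\le\frac32N_i$ and large $i$, this exceeds $\varepsilon_i$, because $\frac34\log3<1$. Discard the finitely many other indices $i$. □

## 4. Application to Equilibrium Problems

The gap function of (EP) is

$$\Gamma(x)=-\min_{y\in C}f(x,y).$$

It is nonnegative, and its zeros are the solutions of (EP). Under the standing assumptions on $f$ and $C$, Ky Fan's inequality [19] guarantees a solution, so $\min_C\Gamma=0$.

Following [3, 4], a point $x\in C$ is *$\Delta$-stationary* if there is $\gamma$ with $\|\gamma\|\le\Delta$ and

$$f(x,y)\ge\langle\gamma,y-x\rangle-\Delta,\quad\forall y\in C. \tag{12}$$

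If $\Gamma(x)\le\Delta$, then (12) holds with $\gamma=0$.

We first consider the subproblems of the proximal methods in [2–4].

**Corollary 15.** *Let $f$ and $H$ be bounded functions on $C\times C$ that are convex in the second variable and definable in one polynomially bounded o-minimal structure. Fix $\bar\alpha>0$. There is a constant $N$ such that, for all $x\in C$, $0<\alpha\le\bar\alpha$ and $0<\varepsilon\le1$, an $\varepsilon$-minimizer of (1) is found with at most $N\log\log(5/\varepsilon)$ oracle calls. The same bound holds for computing $\Gamma(x)$ to within $\varepsilon$.*

*Proof.* The functions $\alpha f(x,\cdot)+H(x,\cdot)$ form one uniformly bounded tame family, with parameters $(x,\alpha)$. So do the functions $f(x,\cdot)$. Apply Theorem 13. □

When $f(\cdot,y)$ is concave, the method can also take the place of the outer iteration. This case includes continuous convex-concave zero-sum games. It also includes

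$$f(x,y)=\langle Px+Qy+b,\ y-x\rangle+g(y)-g(x),$$

with $P$ and $Q$ positive semidefinite and $g$ continuous and convex. Here an oracle call at an interior point $(x,y)$ returns $f(x,y)$, a subgradient in $y$ and a supergradient in $x$.

**Theorem 16.** *There is a deterministic method, with inputs $C$, $V$, $\Delta$ and this oracle, that has the following property. Let $\mathcal F$ be a tame family of problems (EP) in which every $f(\cdot,y)$ is concave. There is $N_{\mathcal F}$ such that, for each member with $|f|\le V$ and each $0<\Delta\le V$, the method returns a point with $\Gamma(x)\le\Delta$ after at most*

$$N_{\mathcal F}\,\big(\log\log(5V/\Delta)\big)^2$$

*oracle calls. In particular, this point is $\Delta$-stationary.*

*Proof.* The functions $\Gamma$ are convex, are bounded by $V$, and form a tame family. Apply Theorem 13 to $\Gamma$ with accuracy $\Delta$.

To answer a call at $x$ with tolerance $\eta$, apply Theorem 13 to $f(x,\cdot)$. This gives $y\in\operatorname{int}C$ with $-f(x,y)\ge\Gamma(x)-\eta$. Let $s$ be a supergradient of $f(\cdot,y)$ at $x$. Then

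$$a(x')=-f(x,y)-\langle s,x'-x\rangle\le-f(x',y)\le\Gamma(x'),\quad\forall x'\in C,$$

so $a$ is an answer of the form (2).

All the inner problems belong to one tame family. The requested tolerances are at least a constant multiple of $\Delta^2/V$. Hence each of the $O(\log\log(5V/\Delta))$ outer calls costs $O(\log\log(5V/\Delta))$ calls for $f$. □

The usual hypotheses of monotonicity and of Lipschitz type do not suffice for such a bound.

**Proposition 17.** *There is a semialgebraic family of problems (EP) on $[-1,1]$, with $|f|\le1$, such that*

$$f(x,y)+f(y,x)\le0,\qquad f(x,z)-f(x,y)-f(y,z)\le\tfrac12|x-y|^2+\tfrac12|z-y|^2,$$

*and every deterministic first-order method needs at least $\log_2(1/(28\Delta))$ calls in the worst case to find a $\Delta$-stationary point.*

*Proof.* For $|\theta|\le1/2$ and $0<s\le1/2$, put

$$F(x)=\max\{-s,\min\{s,x-\theta\}\},\qquad f(x,y)=F(x)(y-x).$$

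The two inequalities hold because $F$ is nondecreasing and $1$-Lipschitz.

We may assume $\Delta<1/28$, and we take $s=7\Delta$. A $\Delta$-stationary point has $\Gamma(x)\le3\Delta$. If $|x-\theta|\ge s$, then $\Gamma(x)\ge s/2>3\Delta$. So the output must lie within distance $s$ of $\theta$.

A call with $|x-\theta|>s$ reveals only the sign of $x-\theta$. An adversary who holds an open interval of possible values of $\theta$, of length $L$, can therefore keep one of length at least $L/2-s$. After $k$ calls the length exceeds $2^{-k}-2s$. A correct output is possible only when this length is at most $2s$. Hence $2^{-k}\le28\Delta$. □

Each fixed member of this family is solved exactly in finitely many calls, by bisection followed by one Newton step. Thus a uniform bound does not follow even from finite termination on every instance.

## 5. Conclusions

On every family of convex problems definable in a polynomially bounded o-minimal structure, one method has worst-case oracle cost $O(\log\log(V/\varepsilon))$. Ill conditioning can move the depths at which the geometry changes, but their number stays bounded, and each of them costs only a doubly logarithmic number of calls. This gives a uniform bound for the proximal subproblems of a tame equilibrium problem, and for tame concave-convex equilibrium problems themselves.

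Three questions remain. We do not know whether the square in Theorem 16 is necessary. We have not estimated $N_{\mathcal F}$, and a practical implementation would need much smaller samples than our grids. Finally, Lemmas 8 and 10 both use polynomial boundedness, so our results do not cover families defined with the unrestricted exponential function.
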